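# Small Bandwidth Asymptotics for Nonlinear Two-Step Semiparametric Estimators via a Complex-Weighted Bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the density-weighted average derivative, small bandwidth asymptotics gives inference that is robust to the bandwidth and has better higher-order accuracy. The existing proofs rely on the estimator being a second-order U-statistic. This paper extends both conclusions to estimators that are nonlinear in a kernel first step. The plug-in estimator is recomputed with independent *complex* weights whose mean is one and whose higher moments all vanish. The mean of the replicates is the point estimator, and minus their second central moment is the variance estimator. We consider bounded data with smooth conditional moments, and compactly trimmed moment functions that are analytic in the first step and polynomial in its gradient. Whenever $h\to0$ and $nh^d/\log n\to\infty$, the two estimators are unbiased for the smoothed parameter and for the full sampling variance, up to errors smaller than every power of $1/n$. Under a nondegeneracy condition, the t-statistic centered at the smoothed parameter is standard normal to within $n^{-1/2}+h^{d/2}\min(\lambda,1)$, up to logarithms, where $\lambda$ measures the relative variance of the nonlinear terms. This remains true when asymptotic linearity fails and when Hoeffding terms beyond the second dominate. Smoothing bias must still be controlled by undersmoothing. The results extend to exactly identified estimating equations when $\lambda$ is bounded.

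## 1 Introduction

Many estimators in econometrics are computed in two steps: a density or regression function is estimated nonparametrically, and the result is inserted into a sample moment. Average derivatives and inverse probability weighted means are standard examples. Classical theory approximates such an estimator by an average of influence functions (Newey, 1994; Newey and McFadden, 1994). For a kernel first step with bandwidth $h$ in dimension $d$, the usual conditions require at least $nh^{2d}\to\infty$, and the resulting approximation does not depend on $h$.

Much more is known about the density-weighted average derivative (DWAD) estimator of Powell, Stock and Stoker (1989). Cattaneo, Crump and Jansson (2014) retained the quadratic term of its Hoeffding decomposition and obtained *small bandwidth* inference, which is valid with or without asymptotic linearity. Cattaneo, Farrell, Jansson and Masini (2023, henceforth CFJM) showed that this also removes a term of order $1/(nh^{d+2})$ from the coverage error. They suggested that the lesson extends to nonlinear two-step estimators, and left the higher-order theory for that case open.

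Two obstacles arise. A nonlinear function of a noisy first step has a bias containing every power of $1/(nh^d)$, and for the smallest bandwidths no fixed number of corrections suffices. Also, the Hoeffding decomposition does not stop at order two, and resampling methods misweight each order by a different factor.

This paper removes both obstacles with one device. Let $\xi_1,\dots,\xi_n$ be independent bounded complex weights with
$$
\mathbb E[\xi_i]=1,\qquad \mathbb E[\xi_i^k]=0\quad(k\ge2), \tag{1.1}
$$
and let $\widehat\theta^*$ be the plug-in estimator computed with these weights in both steps. With $\mathbb E^*$ denoting expectation given the data, we use
$$
\widetilde\theta:=\mathbb E^*[\widehat\theta^*],\qquad \widehat V:=-\mathbb E^*[(\widehat\theta^*-\widetilde\theta)^2]. \tag{1.2}
$$
No influence function or bias formula has to be derived. For the DWAD, (1.2) essentially reproduces the leave-one-out estimator and the small bandwidth variance estimator.

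Our results concern bounded data with smooth conditional moments, and compactly trimmed moment functions that are analytic in the first step and polynomial in its gradient. The bandwidth need only satisfy $h\to0$ and $nh^d/\log n\to\infty$, the standard condition for uniform consistency of a kernel estimator. The estimated gradient may be inconsistent.

- Theorem 1 shows that (1.2) removes the leave-in and nonlinearity biases to all orders, and estimates the full variance with negligible bias.
- Theorems 2 and 3 give, under nondegeneracy, normal approximations with explicit error rates for the standardized and studentized statistics. The variance error of the asymptotically linear approximation is absent, as CFJM found for the DWAD. When no gradient is involved, the rate is $n^{-1/2}$ up to logarithms, for every admissible bandwidth.
- Proposition 1 shows that a quadratic approximation does not suffice in general. For third and higher moments of a marginal effect, it can give limiting coverage zero.
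- Theorem 4 covers exactly identified estimating equations in the root-$n$ range.

These statements concern the smoothed parameter. Smoothing bias enters two-sided coverage through its square.

The closest antecedents are Cattaneo, Crump and Jansson (2013) and Cattaneo and Jansson (2018). They expand nonlinear kernel-based estimators to second order, which in their nonlinear examples requires roughly $nh^{3d/2}\to\infty$ or more. Their Gaussian limits have a bias but retain the classical variance. The latter paper allows nonsmooth moment functions, which we do not. Non-negligible quadratic terms are studied in other models by Robins, Li, Tchetgen and van der Vaart (2016), Cattaneo, Jansson and Nagasawa (2025), and Zhang, Liu and Zhang (2026). Chernozhukov and Shi (2026) give an unbiased variance estimator for a second-order debiased estimator. Higher-order bias removal by U-statistic corrections or iterated real resampling is developed by Robins, Li, Tchetgen and van der Vaart (2008), Jiao and Han (2020), and Koltchinskii (2022).

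The device also has relatives elsewhere. Stefanski (1989) and Stefanski and Cook (1995) cancel Gaussian measurement error of known variance by adding imaginary Gaussian noise, and the latter estimate a variance by minus a simulated second moment. Condition (1.1) does the same for sampling error from an unknown distribution. Kane, Mehlhorn, Sauerwald and Sun (2012) use complex random variables to cancel unwanted terms in subgraph counts. Our normal approximation adapts the difference method of Chatterjee (2008).

Section 2 gives the setup. Section 3 treats bias and variance, Section 4 contains the distributional results, and Section 5 concludes. Appendix A proves two generic theorems on complex-weighted statistics, and the remaining appendices apply them.

## 2 Setup and Assumptions

Let $Z_1,\dots,Z_n$ be independent copies of $Z\sim P$. The observation $Z$ determines a covariate $X\in\mathbb R^d$ with density $f$ and a vector $W\in\mathbb R^{d_w}$. Their values at a point $z$ are written $x$ and $w$. The first step is
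$$
\gamma(x):=\mathbb E[W|X=x]f(x),\qquad \Gamma:=(\gamma,\dot\gamma),
$$
where $\dot\gamma$ collects the first partial derivatives. The parameter is
$$
\theta:=\mathbb E[g(Z,\Gamma(X))],\qquad g(z,u,v)=\sum_{[\beta]\le p}g_\beta(z,u)v^\beta ,
$$
where $\beta$ is a multi-index of total degree $[\beta]$. When $p=0$, the argument $\dot\gamma$ is dropped.

**Assumption 1.**

(a) $W$ and $f$ are bounded, and $\gamma$ is continuous.

(b) Each $g_\beta(z,u)$, $u\in\mathbb C^{d_w}$, is bounded and measurable, satisfies $g_\beta(z,\bar u)=\overline{g_\beta(z,u)}$, and vanishes unless $x$ belongs to a compact set $\mathcal X$. It is holomorphic in $u$ on a fixed open set $\mathcal U\supset\gamma(\mathcal X)$.

(c) If $p\ge1$, the following holds for some version of the conditional law of $Z$ given $X$. Let each of $A_1,A_2$ be the constant $1$, a component of $W$, or some $g_\beta(Z,u)$ with $u\in\mathcal U$. Then $x\mapsto f(x)\mathbb E[A_1A_2|X=x]$ has continuous derivatives up to order four, bounded uniformly over these choices.

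In the examples, $Y$ is bounded, $m(x):=\mathbb E[Y|X=x]$, and $\tau$ is a smooth weight supported in $\mathcal X$. Population denominators are bounded away from zero on $\mathcal X$. We set $g=0$ for $u$ outside a bounded, conjugation-invariant open set $\mathcal U\supset\gamma(\mathcal X)$ on which the denominators stay bounded away from zero.

**Example 1** (inverse probability weighting, $p=0$). For a binary $D$, take $W=(1,D)'$ and $\theta=\mathbb E[\tau(X)DY\gamma_1(X)/\gamma_2(X)]$.

**Example 2** (weighted average derivative, $p=1$). Take $W=1$ and
$$
\theta=\mathbb E[\tau(X)\partial_1m(X)]=-\mathbb E\big[Y\{\partial_1\tau(X)+\tau(X)\partial_1f(X)/f(X)\}\big].
$$

**Example 3** (moments of a marginal effect, $p\ge2$). Take $W=(1,Y)'$ and $\theta=\mathbb E[\tau(X)\{\partial_1m(X)\}^p]$, where $\partial_1m=(\gamma_1\partial_1\gamma_2-\gamma_2\partial_1\gamma_1)/\gamma_1^2$.

**Assumption 2.** The kernel $K$ is even, twice continuously differentiable and compactly supported, with $\int K=1$. The bandwidth is nonrandom, $h\to0$, and $nh^d/\log n\to\infty$.

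Put $K_h(x):=h^{-d}K(x/h)$. For a complex measure $\nu$, define
$$
\kappa(x_0,z):=\big(wK_h(x_0-x),\ w\nabla K_h(x_0-x)'\big),\qquad \Gamma_\nu(x_0)=(\gamma_\nu,\dot\gamma_\nu)(x_0):=\int\kappa(x_0,z)\,\nu(dz),
$$
$$
F(\nu):=\int g(z,\Gamma_\nu(x))\,\nu(dz).
$$
The plug-in estimator is $F$ evaluated at the empirical measure. The *smoothed parameter* is $\theta_h:=F(P)$. If $K$ has order $s$ and $\gamma$ has $s+1$ bounded derivatives, then $\theta_h-\theta=O(h^s)$.

The weights are $\xi_j:=2e^{\mathrm i\alpha_j}$, where the angles $\alpha_j$ are independent of each other and of the data, with density $(1+\cos\alpha)/(2\pi)$ on $(-\pi,\pi]$. They satisfy (1.1). With $\bar\xi$ denoting their average, let
$$
\mu:=\frac1n\sum_{j=1}^n\xi_j\delta_{Z_j},\qquad \widehat\theta^*:=F(\mu/\bar\xi)\ \text{ if }|\bar\xi|\ge\tfrac12,\qquad \widehat\theta^*:=0\ \text{ otherwise}.
$$
The statistics $\widetilde\theta$ and $\widehat V$ in (1.2) are real, by conjugation symmetry.

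## 3 First-Order Distribution Theory

We write $O(n^{-\infty})$ for a quantity that is $O(n^{-c})$ for every $c$. Also, $(n)_k:=n(n-1)\cdots(n-k+1)$ and $N:=\lceil\log n\rceil$. Constants $C$, and those implied by $\lesssim$, do not depend on $n$.

### 3.1 Distributional Approximation

Let $g^{(k)}(z)$ be the $k$th derivative of $g(z,\cdot)$ at $\Gamma_P(x)$, regarded as a $k$-linear form. The $k$th derivative of $F$ at $P$ has kernel
$$
\varphi_k(z_1,\dots,z_k):=\sum_{j=1}^kg^{(k-1)}(z_j)\big[\kappa(x_j,z_l):l\ne j\big]+\mathbb E\Big[g^{(k)}(Z)\big[\kappa(X,z_1),\dots,\kappa(X,z_k)\big]\Big]. \tag{3.1}
$$
Let $\psi_k$ be $\varphi_k$ centered in each argument, and define
$$
\sigma_k^2:=\mathbb E[\psi_k(Z_1,\dots,Z_k)^2],\qquad \omega_k^2:=\frac{\sigma_k^2}{k!\,(n)_k},\qquad \omega^2:=\mathbb V[\widetilde\theta].
$$
The function $\psi_1$ is the fixed-bandwidth version of the usual influence function. The relative sizes of the other terms are described by
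$$
\lambda_k:=\frac{1}{(nh^d)^{k-1}h^{2(k\wedge p)}}\quad(k\ge2),\qquad \bar p:=p\vee2,\qquad \lambda:=\lambda_2\vee\lambda_{\bar p}.
$$
Thus $\lambda=1/(nh^d)$ when $p=0$, and $\lambda=1/(nh^{d+2})$ when $p=1$.

**Theorem 1 (Bias and variance).** *Under Assumptions 1 and 2,*
$$
\widetilde\theta=\theta_h+\sum_{k=1}^N\frac1{(n)_k}\sum_{i_1<\dots<i_k}\psi_k(Z_{i_1},\dots,Z_{i_k})+R,\qquad \mathbb E[R^2]=O(n^{-\infty}), \tag{3.2}
$$
*and*
$$
\mathbb E[\widetilde\theta]=\theta_h+O(n^{-\infty}),\qquad \mathbb E[\widehat V]=\omega^2+O(n^{-\infty}). \tag{3.3}
$$
*Moreover, $n\omega_1^2\lesssim1$, $n\omega_k^2\lesssim\lambda_k$ for each fixed $k\ge2$, and*
$$
\omega^2=\sum_{k=1}^{\bar p}\omega_k^2+O\Big(\frac{\lambda}{n^2h^d}\Big). \tag{3.4}
$$

The distributional results also need a lower bound on the variance.

**Assumption 3.** (a) $\liminf\sigma_1^2>0$. (b) Either $\lambda=O(1)$, or $n\omega_k^2\gtrsim\lambda_k$ for $k\in\{2,\bar p\}$.

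Under Assumptions 1–3, $\omega^2\asymp(1+\lambda)/n$. Part (b) is automatic in the root-$n$ range $\lambda=O(1)$, and hence whenever $p=0$. Otherwise it plays the role of the positive definiteness of the matrix $\Delta$ in CFJM. To check it in the examples, let $\varsigma^2(x):=\mathbb V[Y|X=x]$ and $R_K(t):=\int\partial_1K(u)\,\partial_1K(u+t)\,du$.

**Proposition 1.** *Let Assumptions 1 and 2 hold. In Example 2,*
$$
h^{d+2}\sigma_2^2\to2R_K(0)\int\tau^2\varsigma^2 .
$$
*In Example 3, for $2\le k\le p$, we have $\int R_K^k>0$ and*
$$
h^{(k-1)d+2k}\sigma_k^2\to(p)_k^2\int R_K^k\ \int\tau^2f^{2-k}(\partial_1m)^{2(p-k)}\varsigma^{2k}.
$$
*Hence $n\omega_k^2\asymp\lambda_k$ for $2\le k\le\bar p$, unless $\tau\varsigma$ (Example 2) or $\tau\varsigma\,\partial_1m$ (Example 3) vanishes almost everywhere.*

Outside these exceptional cases, asymptotic linearity fails in Example 2 when $nh^{d+2}$ is bounded. In Example 3, the orders $2,\dots,p$ make comparable contributions when $nh^{d+2}\asymp1$, and order $p$ dominates when $nh^{d+2}\to0$.

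### 3.2 Variance Estimation

A short calculation explains why the weights are complex. Take independent weights with mean one and $\mathbb E[(\xi-1)^2]=c$. Multiply each summand of a degenerate U-statistic of order $k$ by its $k$ weights. The expected second central resampling moment, divided by $c$, equals the true variance times
$$
\frac{(1+c)^k-1}{c}.
$$
For $k=2$, this factor is $3$ at $c=1$ and tends to $2$ as $c\to0$. These are the inflation factors that CFJM report for the nonparametric bootstrap and for the jackknife-type variance estimator. The factor equals one for every $k$ exactly when $c=-1$, which real weights cannot achieve. The remaining conditions in (1.1) delete every term in which an observation is repeated, and this removes the bias.

For the DWAD with bounded $Y$ and compactly supported $f$, the functional $F$ is quadratic. Apply Theorem A.1 to $F$ and $F^2$. Up to negligible errors, $\widetilde\theta$ is then the Powell–Stock–Stoker estimator and $\widehat V$ is its unbiased U-statistic variance estimator. The latter equals
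$$
\binom n2\binom{n-2}2^{-1}\Big[\widehat V_{\mathtt{SB}}+\binom n2^{-1}\widetilde\theta^2\Big],
$$
where $\widehat V_{\mathtt{SB}}$ is the small bandwidth variance estimator studied by CFJM.

## 4 Higher-Order Distribution Theory

For a sufficiently large constant $C$, let
$$
r_n:=\Big[\frac1{\sqrt n}+h^{d/2}(\lambda\wedge1)\Big]\log^Cn,\qquad \mathcal B:=\frac{\theta_h-\theta}{\omega},\qquad c_\alpha:=\Phi^{-1}(1-\alpha/2).
$$
The rate $r_n$ always decays polynomially, because $\lambda\lesssim n^{-1/2}$ whenever $h\ge n^{-1/(2d+8)}$.

### 4.1 Standardized Statistics

**Theorem 2 (Standardization).** *Under Assumptions 1–3, for every nonrandom $\vartheta>0$,*
$$
\sup_{x\in\mathbb R}\Big|\mathbb P\Big[\frac{\widetilde\theta-\theta}{\vartheta}\le x\Big]-\Phi\Big(\frac{\vartheta}{\omega}x-\mathcal B\Big)\Big|=O(r_n).
$$

If $\vartheta/\omega\to1$, the interval with endpoints $\widetilde\theta\pm c_\alpha\vartheta$ therefore has coverage
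$$
1-\alpha-c_\alpha\phi(c_\alpha)\Big(\frac{\omega^2}{\vartheta^2}-1\Big)(1+o(1))+O(\mathcal B^2+r_n). \tag{4.1}
$$
The middle term has the same form as the variance correction that CFJM found for the DWAD.

Asymptotic linearity suggests $\vartheta=\omega_1$. Suppose that $\lambda\to0$, that $n\omega_2^2\gtrsim\lambda$, and that $\mathcal B^2+n^{-1/2}\log^Cn=o(\lambda)$. Then this choice has coverage error of exact order $\lambda$, while $\vartheta=\omega$ has error $o(\lambda)$.

A quadratic approximation suggests $\vartheta^2=\omega_1^2+\omega_2^2$. Consider Example 3 with $p\ge3$, outside the exceptional case of Proposition 1. If $nh^{d+2}$ is bounded, the coverage of this interval is asymptotically bounded above by a number smaller than $1-\alpha$. If $nh^{d+2}\to0$, it tends to zero.

### 4.2 Studentized Statistics

The next theorem is the main result. The statistic and the interval may be defined arbitrarily when $\widehat V\le0$.

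**Theorem 3 (Studentization).** *Under Assumptions 1–3, $\mathbb P[|\widehat V/\omega^2-1|>r_n]=O(n^{-\infty})$ and*
$$
\sup_{x\in\mathbb R}\Big|\mathbb P\Big[\frac{\widetilde\theta-\theta_h}{\widehat V^{1/2}}\le x\Big]-\Phi(x)\Big|=O(r_n).
$$
*Furthermore,*
$$
\mathbb P\big[|\widetilde\theta-\theta|\le c_\alpha\widehat V^{1/2}\big]=\Phi(c_\alpha-\mathcal B)-\Phi(-c_\alpha-\mathcal B)+O(r_n)=1-\alpha+O(\mathcal B^2+r_n).
$$

The feasible interval thus obeys the same error bound as the interval that uses the true variance. It is asymptotically valid whenever $\mathcal B\to0$, whichever Hoeffding order dominates. For instance, in the nondegenerate case of Example 2, a second-order kernel gives $\mathcal B^2\lesssim n^2h^{d+6}$. This can tend to zero under Assumption 2 for every $d\le5$.

The expectations in (1.2) may be replaced by real parts of averages over $n$ simulated weight vectors. By (A.4) and Hoeffding's inequality, this changes $\widetilde\theta/\omega$ and $\widehat V/\omega^2$ by at most $n^{-1/2}\log^Cn$, outside an event of probability $O(n^{-\infty})$. Theorem 3 is therefore unaffected.

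### 4.3 Estimating Equations and Discussion

Now let $\theta\in\mathbb R^{d_\theta}$ solve $M(\theta)=0$, where $M(t):=\mathbb E[g(Z,t,\Gamma(X))]$ has $d_\theta$ components.

**Assumption 4.** The set $\mathcal T\subset\mathbb C^{d_\theta}$ is compact and conjugation invariant. Each component of $g$ satisfies Assumption 1 with $(t,u)$ in place of $u$, on the product of a neighborhood of $\mathcal T$ with $\mathcal U$. The point $\theta$ is interior to $\mathcal T$, it is the only zero of $M$ in $\mathcal T$, and the Jacobian of $M$ at $\theta$ is nonsingular.

For large $n$, the smoothed moment $M_h(t):=\mathbb E[g(Z,t,\Gamma_P(X))]$ has a unique zero $\theta_h$ in $\mathcal T$. This zero is real, and we write $J_h$ for the Jacobian there. Let $\widehat\theta^*$ be the zero in $\mathcal T$ of the weighted sample moment if $|\bar\xi|\ge1/2$ and there is exactly one such zero. Otherwise let $\widehat\theta^*=0$. Fix $\mathsf v\in\mathbb R^{d_\theta}$ and apply (1.2) to $\mathsf v'\widehat\theta^*$.

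**Theorem 4 (Estimating equations).** *Suppose that Assumptions 2 and 4 hold, that $\lambda=O(1)$, and that Assumption 3(a) holds for the moment function $\mathsf v'J_h^{-1}g(\cdot,\theta_h,\cdot)$. Then (3.3) and the conclusions of Theorems 2 and 3 hold, with $\mathsf v'\theta$ and $\mathsf v'\theta_h$ in place of $\theta$ and $\theta_h$.*

These results isolate the bias and variance terms of an Edgeworth expansion. Skewness is bounded within $r_n$ and is not identified. For the DWAD itself, the expansions of CFJM are therefore sharper when $\lambda\lesssim n^{-1/2}\log^Cn$, and they allow unbounded outcomes. On the other hand, the results here need neither asymptotic linearity nor a Cramér condition.

## 5 Conclusion

For the analytic two-step estimators studied here, small bandwidth inference is available whenever the first step satisfies the usual condition for uniform consistency, subject to nondegeneracy and undersmoothing. Accounting for the full variance brings the same kind of higher-order gain as for the DWAD, although the full variance may now involve Hoeffding terms beyond the second. One complex-weighted bootstrap supplies both the bias correction and that variance. Nonsmooth moment functions, data-driven bandwidths and series first steps are not covered. The theorems of Appendix A make no reference to kernel smoothing and may help with the last of these.

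## Appendix A: Complex-Weighted Statistics

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-\infty})$. We write $Y\prec c$, or $Y=O_\prec(c)$, if $|Y|\le c\log^Cn$ w.o.p. for some $C$. All such bounds are uniform in the indices involved, so polynomially many of them hold simultaneously. In this appendix, $\Theta$ is a complex function of $(Z_j,\xi_j)_{j\le n}$ with $|\Theta|\le n^C$, and all objects may depend on $n$.

### A.1 Moments

**Theorem A.1.** *Let $\|\cdot\|$ be a seminorm on complex measures with $\|P\|=O(1)$, let $\epsilon_0>0$ be fixed, and let $H$ be a functional on the ball $\mathcal D:=\{\nu:\|\nu-P\|\le\epsilon_0/2\}$. Assume the following.*

*(a) On $\mathcal D$, $H(P+\nu)=\sum_{k\ge0}H_k(\nu)$, where $H_k(\nu)=\frac1{k!}\int\chi_k\,d\nu^{\otimes k}$ for bounded, measurable, symmetric $\chi_k$. Also, $|H_k(\nu)|\le n^C(\|\nu\|/\epsilon_0)^k$ for all $\nu$ and $k$.*

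*(b) $H(c\nu)=H(\nu)$ whenever $c>0$ and $\nu,c\nu\in\mathcal D$, and $\Theta=H(\mu)$ whenever $\mu\in\mathcal D$.*

*(c) The $L^{2N}$ norm of $\|\mu-P\|$ tends to zero.*

*Then, with $\bar\chi_k$ denoting $\chi_k$ centered in each argument,*
$$
\mathbb E^*[\Theta]=H(P)+\sum_{k=1}^N\frac1{(n)_k}\sum_{i_1<\dots<i_k}\bar\chi_k(Z_{i_1},\dots,Z_{i_k})+R,\qquad \mathbb E[|R|^2]=O(n^{-\infty}).
$$
*In particular, $\mathbb E[\Theta]=H(P)+O(n^{-\infty})$.*

*Proof.* Let $\mathsf G$ be an independent Gamma$(n+1,1)$ variable, put $A:=n/\mathsf G$, and let $\mathbb E^*$ also integrate over $A$. Then $\mathbb E[A^k]=n^k/(n)_k$ for $k\le n$. By (1.1), $\mathbb E[\xi_{i_1}\cdots\xi_{i_k}]$ equals one if the indices are distinct and zero otherwise. Hence
$$
\mathbb E^*[(A\mu)^{\otimes k}]=\frac1{(n)_k}\sum_{i_1,\dots,i_k\text{ distinct}}\delta_{Z_{i_1}}\otimes\dots\otimes\delta_{Z_{i_k}} .
$$
Expanding $(A\mu-P)^{\otimes k}$ and applying this formula to each term gives
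$$
\mathbb E^*[H_k(A\mu-P)]=\frac1{(n)_k}\sum_{i_1<\dots<i_k}\bar\chi_k(Z_{i_1},\dots,Z_{i_k}). \tag{A.1}
$$

Let $\varepsilon:=\max(\|\mu-P\|,\|A\mu-P\|)/\epsilon_0$. We have $A-1=A(n-\mathsf G)/n$, with $\|A\|_{L^{4N}}\le n/(n-4N)$ and $\|\mathsf G-n\|_{L^{4N}}\lesssim\sqrt{nN}$. Thus $\|A-1\|_{L^{2N}}\to0$. Since $\|A\mu-P\|\le A\|\mu-P\|+|A-1|\,\|P\|$, condition (c) gives $\|\varepsilon\|_{L^{2N}}\to0$.

We claim that
$$
\Big|\Theta-\sum_{k=0}^NH_k(A\mu-P)\Big|\le3n^C(2\varepsilon)^N. \tag{A.2}
$$
If $\varepsilon\le1/2$, then $\Theta=H(A\mu)$, and (A.2) follows by summing the tail of the series. If $\varepsilon>1/2$, bound each term separately and use $\varepsilon^k\le2^{-k}(2\varepsilon)^N$ for $k\le N$.

The right side of (A.2) has $L^2$ norm $3n^C(2\|\varepsilon\|_{L^{2N}})^N$. This is $O(n^{-\infty})$ because $N\ge\log n$. Apply $\mathbb E^*$ and use (A.1). ∎

### A.2 Normal Approximation

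Suppose now that conjugating the weights conjugates $\Theta$. Suppose also that $\Theta$ is defined, with the same bound, when some weights are zero, and that it does not depend on $Z_j$ when $\xi_j=0$. Define
$$
D_j\Theta:=\Theta-\Theta|_{\xi_j=0},\qquad \widetilde\theta:=\mathbb E^*[\Theta],\qquad \widehat V:=-\mathbb E^*[(\Theta-\widetilde\theta)^2],\qquad \omega^2:=\mathbb V[\widetilde\theta].
$$

**Theorem A.2.** *Let $0<a\le b$ and $1\le b\le n^C$. Suppose that there are a real function $\psi$, real symmetric functions $q$ and $\ell\ge1$, and a real number $\theta^\circ$ such that the following hold, with $\ell_{ij}:=\ell(Z_i,Z_j)$.*

*(a) $\mathbb E[\psi(Z)]=0$, $|\psi|\lesssim1$, $|q|\lesssim b\ell$, $\ell\lesssim na^2/b^2$, and*
$$
\sup_z\mathbb E[\ell(z,Z)]\lesssim1,\qquad \sup_z|\mathbb E[q(z,Z)\psi(Z)]|\lesssim1 .
$$

*(b) $nD_j\Theta=\xi_j\psi(Z_j)+O_\prec(a)$.*

*(c) For $i\ne j$, $n^2D_iD_j\Theta\prec b\ell_{ij}$ and $n^2D_iD_j\Theta=\xi_i\xi_jq(Z_i,Z_j)+O_\prec(ab\,\ell_{ij})$.*

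*(d) $\mathbb E[(\Theta-\theta^\circ)^k]=O(n^{-\infty})$ for $k=1,2$, and $n\omega^2\gtrsim1+a^2$.*

*Let $\rho:=n^{-1/2}(1+ab)/(1+a^2)$. Then $\mathbb E[\widehat V]=\omega^2+O(n^{-\infty})$,*
$$
\widehat V/\omega^2-1\prec\rho,\qquad \sup_x\big|\mathbb P[(\widetilde\theta-\theta^\circ)/\omega\le x]-\Phi(x)\big|\lesssim\rho\log^Cn .
$$

*Proof.* **Step 1: a concentration bound.** Form independent blocks $\Xi_j:=(Z_j,Z_j',\xi_j,\xi_j')$, where primes denote independent copies. A *configuration* selects nonrandomly, for each $j$, one of $Z_j,Z_j'$ and one of $\xi_j,\xi_j'$. Every configuration has the law of the original weighted sample.

Let each of $U_j$ and $U_j'$ be the difference between the values of $\Theta$ at two configurations that differ only in coordinate $j$. The configurations may depend on $j$. We show that
$$
S:=\sum_{j=1}^nU_jU_j'\quad\text{satisfies}\quad S-\mathbb E[S]\prec n^{-3/2}(1+ab)\lesssim\omega^2\rho . \tag{A.3}
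$$

Each $U_j$ is a difference of two terms of the form $D_j\Theta$. By (b), $nU_j=u_j+O_\prec(a)$, where $u_j$ is a difference of two terms $\xi\psi(Z)$ drawn from block $j$. Likewise $nU_j'=u_j'+O_\prec(a)$.

Let $\Delta_i$ denote the change caused by replacing $\Xi_i$ with an independent copy. The term $j=i$ of $S$ changes by $O_\prec((1+a)^2/n^2)$. For $j\ne i$, the change is $(\Delta_iU_j)U_j'$ plus a term of the same form with the two factors interchanged.

Now $\Delta_iU_j$ is a signed sum of four terms of the form $D_iD_j\Theta$. Take one of them, and write $(\check Z_i,\check\xi_i)$ and $(\check Z_j,\check\xi_j)$ for its $i$th and $j$th arguments. By (b) and both parts of (c),
$$
n^3(D_iD_j\Theta)\,U_j'=\check\xi_i\check\xi_j\,q(\check Z_i,\check Z_j)\,u_j'+O_\prec\big(ab\,\ell(\check Z_i,\check Z_j)\big).
$$
Condition on block $i$ and its copy. The leading terms are then independent over $j$. Their means are $O(1)$, since each is a bounded combination of $\mathbb E[q(z,Z)\psi(Z)]$ and $\mathbb E[q(z,Z)]\mathbb E[\psi(Z)]=0$. By (a), their variances are $O(na^2)$ and their absolute values are $O(na)$.

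Bernstein's inequality shows that their sum is $O_\prec(n(1+a))$. It also gives $\sum_j\ell(\check Z_i,\check Z_j)\prec n$. Therefore $\Delta_iS\prec n^{-2}(1+ab)$, and (A.3) follows from Lemma F.1(b). The same lemma, with (b) and (d), gives
$$
\Theta-\theta^\circ\prec(1+a)/\sqrt n\lesssim\omega . \tag{A.4}
$$

**Step 2: the variance estimator.** Apply Lemma F.1(c) to the weights, conditionally on the data. It represents $\widehat V$ as $-\frac12\mathbb E[S|Z_1,\dots,Z_n]$ for a sum $S$ of the type in Step 1. By (A.3) and Lemma F.1(a), $\widehat V-\mathbb E[\widehat V]\prec\omega^2\rho$. Also,
$$
\widehat V=(\widetilde\theta-\theta^\circ)^2-\mathbb E^*[(\Theta-\theta^\circ)^2],
$$
so (d) gives $\mathbb E[\widehat V]=\omega^2+O(n^{-\infty})$.

**Step 3: the normal approximation.** Let $T:=(\widetilde\theta-\mathbb E[\widetilde\theta])/\omega$. Let $T^j$ be its value with $Z_j$ replaced by $Z_j'$, and $T^{[j]}$ its value with $Z_1,\dots,Z_j$ all replaced. For Lipschitz $G$, Lemma F.1(c) gives
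$$
\mathbb E[TG(T)]=\frac12\sum_j\mathbb E\big[(G(T)-G(T^j))(T^{[j-1]}-T^{[j]})\big]. \tag{A.5}
$$
Put $\Upsilon:=\frac12\sum_j(T-T^j)(T^{[j-1]}-T^{[j]})$, so that $\mathbb E[\Upsilon]=1$. The variable $2\omega^2\Upsilon$ is the conditional expectation, given all $Z_j$ and $Z_j'$, of a sum $S$ in which $U_j$ uses the weights $\xi$ and $U_j'$ uses the weights $\xi'$. Thus $\mathbb E|\Upsilon-1|\lesssim\rho\log^Cn$.

By (b), (d) and Lemma F.1(a), all the differences appearing in $\Upsilon$ are bounded w.o.p. by some $\epsilon=n^{-1/2}\log^Cn$. Set $\eta:=n\epsilon^3\log n\ge\epsilon$.

Fix $x$. Let $\chi$ equal one on $(-\infty,x]$, equal zero on $[x+\eta,\infty)$, and be linear in between. The bounded solution of Stein's equation $G'(y)-yG(y)=\chi(y)-\int\chi\,d\Phi$ satisfies $|G|\le\sqrt{\pi/2}$ and $|G'|\le2$ (Chen, Goldstein and Shao, 2011, Lemma 2.4). The equation then gives, for $|t|\le\epsilon$,
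$$
|G'(y+t)-G'(y)|\lesssim\epsilon(1+|y|)+(\epsilon/\eta)\,\mathbf 1\{|y-x|\le2\eta\}.
$$
Let $\mathcal K$ be the Kolmogorov distance between the law of $T$ and $\Phi$. Then $\mathbb P[|T-x|\le2\eta]\lesssim\eta+\mathcal K$, and (A.5) yields
$$
\Big|\mathbb E[\chi(T)]-\int\chi\,d\Phi\Big|\lesssim\mathbb E|\Upsilon-1|+n\epsilon^2\Big[\epsilon+\frac\epsilon\eta(\eta+\mathcal K)\Big]+O(n^{-\infty}),
$$
uniformly in $x$. Sandwiching indicators between such functions $\chi$ gives
$$
\mathcal K\lesssim\rho\log^Cn+\eta+\mathcal K/\log n .
$$
The last term can be absorbed on the left, and $\eta\lesssim\rho\log^Cn$ because $\rho\ge n^{-1/2}$. Finally, (d) allows $\mathbb E[\widetilde\theta]$ to be replaced by $\theta^\circ$. ∎

## Appendix B: Proof of Theorem 1

Let $\delta:=(nh^d)^{-1/2}$, so that $N\delta^2\to0$. We apply Theorem A.1 with $\Theta=\widehat\theta^*$ and
$$
H(\nu):=F(\nu/\nu(1)),\qquad \|\nu\|:=|\nu(1)|+\sup_{\mathcal X}|\gamma_\nu|+|\nu|_{\mathrm{TV}}/n,
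$$
where $\nu(1)$ is the total mass. Define $\bar\kappa:=(1,\kappa)$, $\Lambda_\nu(x):=\int\bar\kappa(x,z)\nu(dz)$, and $\bar g(z,c,u,v):=c^{-1}g(z,u/c,v/c)$. Then
$$
H(\nu)=\int\bar g(z,\Lambda_\nu(x))\,\nu(dz). \tag{B.1}
$$

Since $\gamma_P\to\gamma$ uniformly on $\mathcal X$, there is a fixed $\epsilon_0<1/2$ such that, for large $n$, the argument $u/c$ stays in a compact subset of $\mathcal U$ whenever $\|\nu-P\|\le\epsilon_0$ and $x\in\mathcal X$. On this ball, $|\nu|_{\mathrm{TV}}$ and $\dot\gamma_\nu$ are bounded by powers of $n$. Thus $t\mapsto H(P+t\nu)$ is holomorphic and bounded by $n^C$ for $|t|\,\|\nu\|<\epsilon_0$.

Cauchy's estimates give condition (a) of Theorem A.1, with $\chi_k$ given by (3.1) for $\bar g$ and $\bar\kappa$. The same argument applies to $H^2$, whose kernels are finite sums of symmetrized products of the $\chi_k$. Condition (b) is immediate.

For (c), note that $\gamma_\mu(x)-\gamma_P(x)$ is an average of independent centered variables whose bounds and variances are $O(h^{-d})$. By Bernstein's inequality, its $L^{2N}$ norm is $O(\delta\sqrt N+\delta^2N)=o(1)$. Its Lipschitz constant in $x$ is at most $n^C$, so the supremum over $\mathcal X$ reduces to a maximum over $n^C$ points. This costs a factor $n^{C/(2N)}=O(1)$. The other two parts of $\|\mu-P\|$ also tend to zero in $L^{2N}$.

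The functionals $H$ and $F$ agree on measures of mass one. Hence $\bar\chi_k$ and $\psi_k$ both equal the mixed derivative of $F(P+\sum_jt_j(\delta_{z_j}-P))$ at $t=0$. This proves (3.2) and the first part of (3.3). Applying Theorem A.1 to $H^2$ gives $\mathbb E[\Theta^2]=\theta_h^2+O(n^{-\infty})$. Since $\mathbb E[\widehat V]=\mathbb E[\widetilde\theta^2]-\mathbb E[\Theta^2]$, the second part of (3.3) follows.

By orthogonality in (3.2), $\omega^2=\sum_{k\le N}\omega_k^2+O(n^{-\infty})$. Let $K$ be supported in the ball of radius $c_K$. In each term of (3.1), at most $k\wedge p$ factors involve $\nabla K_h$. Cauchy's estimates therefore give
$$
|\varphi_k|\le C^kk!\,h^{-(k-1)d-(k\wedge p)}\,\mathbf 1\{\max_j|x_j-x_1|\le2c_Kh\}. \tag{B.2}
$$
Since $\sigma_k^2\le\mathbb E[\varphi_k^2]$, we obtain $n\omega_k^2\le C^kk!\,\lambda_k$ for $2\le k\le N$. For $k\ge\bar p$ we have $\lambda_{k+1}=\delta^2\lambda_k$, so consecutive bounds have ratio at most $CN\delta^2\to0$. Summing over $k>\bar p$ gives (3.4). The bound $n\omega_1^2\lesssim1$ follows from (C.5) below, whose proof does not use Theorem 1. ∎

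## Appendix C: Proof of Theorems 2 and 3

We verify the conditions of Theorem A.2 with $\Theta=\widehat\theta^*$ and $\theta^\circ=\theta_h$. Put
$$
b_l:=h^{-l}(1+\delta/h)^{p-l}\,\mathbf 1\{l\le p\},\qquad b:=b_{2\wedge p},\qquad a:=\delta b .
$$
Then $a^2\asymp\lambda$. Because $h(1+\delta/h)\lesssim1$,
$$
b_0+b_1+b_2\lesssim b,\qquad b_3\lesssim b^2. \tag{C.1}
$$
Let $\ell(z,z'):=1+h^{-d}\mathbf 1\{|x-x'|\le2c_Kh\}$, and let $\ell_0$ be the same function with radius $c_Kh$. The conditions on $\ell$ in part (a) hold, since $na^2/b^2=h^{-d}$. Also,
$$
\ell_0(z_0,z)\,\ell_0(z_0,z')\le\ell(z,z')\,[\ell_0(z_0,z)+\ell_0(z_0,z')]. \tag{C.2}
$$
The gradient block of $\bar\kappa(x_0,z)$ is $O(\ell_0(z_0,z)/h)$, and the other blocks are $O(\ell_0(z_0,z))$.

By (B.1), the derivatives of $H$ in the directions of point masses are
$$
H'_\nu(z)=\bar g(z,\Lambda_\nu(x))+\int\partial\bar g(z_0,\Lambda_\nu(x_0))[\bar\kappa(x_0,z)]\,\nu(dz_0),
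$$
$$
\begin{aligned}
H''_\nu(z,z')={}&\partial\bar g(z,\Lambda_\nu(x))[\bar\kappa(x,z')]+\partial\bar g(z',\Lambda_\nu(x'))[\bar\kappa(x',z)]\\
&+\int\partial^2\bar g(z_0,\Lambda_\nu(x_0))[\bar\kappa(x_0,z),\bar\kappa(x_0,z')]\,\nu(dz_0).
\end{aligned}
$$
Take $\psi:=H'_P$ and $q:=H''_P$. Scale invariance of $H$ gives $\mathbb E[\psi(Z)]=0$, so $\psi=\psi_1$.

**Conditions (b) and (c).** Let $\nu=\mu-(t_i\xi_i\delta_{Z_i}+t_j\xi_j\delta_{Z_j})/n$ with $t_i,t_j\in[0,1]$. The following bounds are uniform in $t_i,t_j$. Bernstein's inequality and the grid of Appendix B show that $\nu\in\mathcal D$ w.o.p., and that
$$
|\nu(1)-1|+\sup_{\mathcal X}|\gamma_\nu-\gamma_P|\prec\delta,\qquad \sup_{\mathcal X}|\dot\gamma_\nu-\dot\gamma_P|\prec\delta/h,\qquad \int\ell_0(z_0,Z_j)\,|\nu|(dz_0)\prec1 .
$$

Consider a partial derivative of $\bar g$ of order at most two, in which $l$ differentiations are with respect to $v$. In $H'$ and $H''$ it is accompanied by a factor $h^{-l}$. Recall that $\bar g$ is a polynomial of degree at most $p$ in $v$, with coefficients holomorphic in $(c,u)$. Including the factor $h^{-l}$, this derivative is therefore $O_\prec(b_l)$ at $\Lambda_\nu$ and $O(b_l)$ at $\Lambda_P$. The difference between the two values is $O_\prec(\delta(b_l+b_{l+1}))$. By (C.1) and (C.2),
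$$
|q|\lesssim b\ell,\qquad H''_\nu(Z_i,Z_j)\prec b\ell_{ij}. \tag{C.3}
$$
For the same reason, replacing $\Lambda_\nu$ by $\Lambda_P$ changes $H'_\nu(Z_j)$ by $O_\prec(\delta b)$, and changes $H''_\nu(Z_i,Z_j)$ by $O_\prec(\delta b^2\ell_{ij})$.

It remains to replace the integrating measure $\nu$ by $P$. Given $Z_i$ and $Z_j$, the integrands are now nonrandom. They are bounded by constant multiples of $b\,\ell_0(z_0,Z_j)$ and of $b\,\ell_{ij}[\ell_0(z_0,Z_i)+\ell_0(z_0,Z_j)]$, respectively. Both $\sup\ell_0$ and $\sup_z\mathbb E[\ell_0(Z,z)^2]$ are $O(h^{-d})$. Bernstein's inequality thus bounds the two replacement errors by $O_\prec(\delta b)$ and $O_\prec(\delta b\ell_{ij})$. Observations $i$ and $j$ contribute terms of the same form with $\delta^2$ in place of $\delta$. Hence
$$
H'_\nu(Z_j)=\psi(Z_j)+O_\prec(a),\qquad H''_\nu(Z_i,Z_j)=q(Z_i,Z_j)+O_\prec(ab\,\ell_{ij}). \tag{C.4}
$$
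With overwhelming probability,
$$
nD_j\Theta=\xi_j\int_0^1H'_\nu(Z_j)\big|_{t_i=0}\,dt_j,\qquad n^2D_iD_j\Theta=\xi_i\xi_j\int_0^1\!\!\int_0^1H''_\nu(Z_i,Z_j)\,dt_i\,dt_j .
$$
So (C.3) and (C.4) give (b) and (c).

**Condition (a).** What remains to be shown is
$$
\sup_z|\psi(z)|\lesssim1,\qquad \sup_z|\mathbb E[q(z,Z)\psi(Z)]|\lesssim1 . \tag{C.5}
$$
For $p=0$ this is immediate, since no factor $h^{-1}$ occurs. Let $p\ge1$, and call a function *$C^k$-bounded* if its derivatives up to order $k$ are bounded uniformly in $n$. By Cauchy's integral formula, Assumption 1(c) extends to derivatives of the $g_\beta$ in $u$, on compact subsets of $\mathcal U$.

The function $\Lambda_P$ is $C^3$-bounded. Hence so is
$$
L(x):=f(x)\,\mathbb E[\partial\bar g(Z,\Lambda_P(x))|X=x],
$$
which is supported in $\mathcal X$. In $\int L(x_0)[\bar\kappa(x_0,z)]\,dx_0$, integrate by parts to move the derivative from $K_h$ to $L$. This gives
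$$
\psi(z)=g(z,\Gamma_P(x))+w'\pi(x)+c,
$$
where $\pi$ is $C^2$-bounded and $c=O(1)$. The first bound in (C.5) follows.

By this representation and Assumption 1(c), $f(x)\mathbb E[W\psi(Z)|X=x]$ is $C^2$-bounded. Thus $\Lambda_{\psi P}$ is $C^1$-bounded, where $\psi P$ is the measure with density $\psi$ with respect to $P$. Finally,
$$
\mathbb E[q(z,Z)\psi(Z)]=\partial\bar g(z,\Lambda_P(x))[\Lambda_{\psi P}(x)]+\int\widetilde L(x_0)[\bar\kappa(x_0,z)]\,dx_0,
$$
$$
\widetilde L(x):=f(x)\,\mathbb E\big[\psi(Z)\,\partial\bar g(Z,\Lambda_P(x))+\partial^2\bar g(Z,\Lambda_P(x))[\Lambda_{\psi P}(x),\cdot\,]\ \big|\ X=x\big].
$$
The function $\widetilde L$ is $C^1$-bounded and supported in $\mathcal X$. Another integration by parts gives the second bound in (C.5).

**Conclusion.** Condition (d) follows from Appendix B and Assumption 3. Since $b/\sqrt n=ah^{d/2}$,
$$
\rho\le n^{-1/2}+h^{d/2}\frac{a^2}{1+a^2}\lesssim n^{-1/2}+h^{d/2}(\lambda\wedge1).
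$$
Theorem A.2 now gives Theorem 2, after a change of variable, and the first claim of Theorem 3. For the other claims, bound $\widehat V^{1/2}$ between $(1-r_n)\omega$ and $(1+r_n)\omega$, and use $\sup_x|\Phi((1\pm r_n)x)-\Phi(x)|\lesssim r_n$. The function $\mathcal B\mapsto\Phi(c_\alpha-\mathcal B)-\Phi(-c_\alpha-\mathcal B)$ is even and has bounded second derivative, which gives the last equality. ∎

## Appendix D: Proof of Theorem 4

Here $n^{-1/2}\lesssim a\lesssim1$. Let $Y(t)$ be the weighted sample moment minus $M_h(t)$. Appendices B and C apply to each coordinate of $Y(t)$ and of any fixed derivative in $t$, uniformly over a compact neighborhood of $\mathcal T$. The moment identities and difference bounds proved there do not use conjugation symmetry.

By Lemma F.1(b), a grid in $t$, and Cauchy's estimates, $Y$ and each fixed derivative are uniformly $O_\prec(n^{-1/2})$ on $\mathcal T$. The same holds when one or two weights are set to zero.

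On $\mathcal T$, the function $M_h$ is bounded away from zero outside any fixed neighborhood of $\theta$, and $J_h^{-1}=O(1)$. By the inverse function theorem, $M_h+Y$ therefore has exactly one zero in $\mathcal T$ w.o.p., and $y:=\widehat\theta^*-\theta_h\prec n^{-1/2}$. This zero solves
$$
y=-J_h^{-1}\big[Y(\theta_h+y)+M_h(\theta_h+y)-J_hy\big].
$$
Expand the right side to a fixed high order in $y$ and iterate from $y=0$. Each iteration reduces the error by a factor $O_\prec(n^{-1/2})$. For every fixed $c$ we obtain
$$
\mathsf v'y=Y_0+Q(\mathbf Y)+O_\prec(n^{-c}),\qquad Y_0:=-\mathsf v'J_h^{-1}Y(\theta_h). \tag{D.1}
$$
Here $\mathbf Y$ lists $Y(\theta_h)$ and finitely many of its derivatives. The polynomial $Q$ has fixed degree, bounded real coefficients, and no terms of degree below two. The expansion also holds with one or two weights set to zero.

Theorem A.1 applies to every nonconstant monomial in $\mathbf Y$, as it did to $H^2$, and the corresponding functional vanishes at $P$. Each such monomial therefore has mean $O(n^{-\infty})$. Since $c$ is arbitrary, $\mathbb E[(\mathsf v'y)^k]=O(n^{-\infty})$ for $k=1,2$. Also $Q(\mathbf Y)\prec n^{-1}$, so $n\omega^2=n\mathbb V[\mathbb E^*Y_0]+o(1)\gtrsim1$. This is condition (d) of Theorem A.2.

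Conditions (a)–(c) hold for $Y_0$ and for the coordinates of $\mathbf Y$. Let $\boldsymbol\psi$ be the vector of the functions $\psi$ belonging to $\mathbf Y$. Taylor's formula for $Q$ gives
$$
nD_jQ(\mathbf Y)\prec n^{-1/2}\lesssim a,\qquad n^2D_iD_jQ(\mathbf Y)=\xi_i\xi_j\,Q''(0)[\boldsymbol\psi(Z_i),\boldsymbol\psi(Z_j)]+O_\prec(a+n^{-1/2}b\ell_{ij}).
$$
Take $c=3$ in (D.1). Then (a)–(c) hold for $\mathsf v'\widehat\theta^*$, with the function $\psi$ of $Y_0$, and with the bounded kernel $Q''(0)[\boldsymbol\psi(z),\boldsymbol\psi(z')]$ added to the function $q$ of $Y_0$. Theorem A.2 and the last paragraph of Appendix C complete the proof. ∎

## Appendix E: Proof of Proposition 1

By (B.2), integrating out one argument of $\varphi_k$ reduces the bound on its second moment by a factor $O(h^d)$. We may therefore replace $\sigma_k^2$ by $\mathbb E[\varphi_k^2]$. All remainders below are supported on the set appearing in (B.2).

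In Example 2, the part of the expectation in (3.1) that involves a kernel derivative is the integral of a $C^1$-bounded function against $\partial_1\{K_h(x-x_1)K_h(x-x_2)\}$. Integration by parts shows that it is $O(h^{-d})$. Since $\partial_1K$ is odd, it follows that
$$
\varphi_2(z_1,z_2)=-\frac{\tau(x_1)}{f(x_1)}(y_1-y_2)\,\partial_1K_h(x_1-x_2)+o(h^{-d-1}).
$$
Square, take expectations, and substitute $x_2=x_1+hu$ to obtain the first limit.

In Example 3, only the term with $k$ derivatives in $v$ has the largest order. With $c_k:=(p)_k\,\tau f^{1-k}(\partial_1m)^{p-k}$,
$$
\varphi_k=\int c_k(x)\prod_{j=1}^k(y_j-m(x))\,\partial_1K_h(x-x_j)\,dx+o(h^{-(k-1)d-k}).
$$
The second moment of the integral is
$$
\iint c_k(x)c_k(x')\Big(\mathbb E\big[(Y-m(x))(Y-m(x'))\,\partial_1K_h(x-X)\,\partial_1K_h(x'-X)\big]\Big)^k dx\,dx' .
$$
At $x'=x+ht$, the inner expectation is $h^{-d-2}[f(x)\varsigma^2(x)R_K(t)+o(1)]$, and it vanishes for $|t|>2c_K$. Dominated convergence gives the second limit.

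The Fourier transform of $R_K$ is the squared modulus of a nonzero entire function, so it is positive almost everywhere. Up to a positive constant, $\int R_K^k$ is the $k$-fold convolution of this transform evaluated at zero. It is therefore positive for $k\ge2$. ∎

## Appendix F: Auxiliary Lemma

**Lemma F.1.** *Let $S$ and $S'$ be complex functions of independent variables $\Xi_1,\dots,\Xi_n$, both bounded by $n^C$, and let $c\ge n^{-C}$ be nonrandom. A superscript $j$ indicates that $\Xi_j$ is replaced by an independent copy, and $[j]$ indicates that $\Xi_1,\dots,\Xi_j$ are replaced.*

*(a) If $S\prec c$, then $\mathbb E|S|\lesssim c\log^Cn$, and every conditional expectation of $S$ is $O_\prec(c)$.*

*(b) If $S-S^j\prec c$ uniformly in $j$, then $S-\mathbb E[S]\prec c\sqrt n$.*

*(c) $\mathbb E[SS']-\mathbb E[S]\mathbb E[S']=\frac12\sum_j\mathbb E\big[(S-S^j)(S'^{[j-1]}-S'^{[j]})\big]$.*

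*Proof.* (a) The part of $S$ on the exceptional event has $L^1$ norm $O(n^{-\infty})$. Apply Markov's inequality to its conditional expectation.

(b) The Doob martingale differences of $S$ are conditional expectations of $S-S^j$. By (a), they are bounded w.o.p. by some $\bar c=c\log^Cn$. Truncating them at $\bar c$ and recentering changes their sum by $O(n^{-\infty})$ in $L^1$. Apply Azuma's inequality at the level $\bar c\sqrt n\log n$.

(c) The left side equals $\sum_j\mathbb E[S(S'^{[j-1]}-S'^{[j]})]$. Exchanging $\Xi_j$ with its copy turns the $j$th term into $-\mathbb E[S^j(S'^{[j-1]}-S'^{[j]})]$. Average the two expressions. This is the identity underlying Chatterjee (2008). ∎
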